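# Lower Bounds for Simple Policy Iteration under Every Ordering of the States

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $3\le k\le n$ we construct an $n$-state, $k$-action MDP on which simple policy iteration needs $\exp\big(\Omega(\sqrt{nk/\log_k n})\big)$ iterations, however the states are ordered and however improving actions are chosen. On every MDP without ties, $\exp(4\sqrt{nk})$ iterations are achievable, and $n$ are achievable when $k=2$.

## I. Introduction

Simple Policy Iteration (SPI) solves a Markov Decision Problem (MDP) by numbering the states and repeatedly switching the improvable state with the highest number. Melekopoglou and Condon [1] showed that this can take exponentially long with two actions. Consul, Dedhia, Ashutosh and Khirwadkar [2] extended the example to $k$ actions and obtained $(k+3)2^{n-2}-2$ iterations with $n$ decision states. Ashutosh et al. [3] also treated random action selection.

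These bounds depend on a bad numbering. The MDPs of [2] are acyclic, and SPI solves them in at most $n(k-1)$ iterations if the numbering is reversed. This leaves open whether SPI is inherently slow or only needs a good ordering of the states.

In this paper we show that the answer depends on the number of actions. With two actions and no ties, some ordering always gives at most $n$ iterations. With three actions, a single MDP and initial policy force $\exp(\Omega(\sqrt{n/\log n}))$ iterations under all $n!$ orderings and all action-selection rules. With $n$ actions they force $2^{\Omega(n)}$. An upper bound matches the exponent up to a factor $O(\sqrt{\log_k n})$.

The closest lower bound we know is that of Friedmann, Hansen and Zwick [4], who proved $2^{\tilde\Omega(\sqrt m)}$ for Bland's rule with a random ordering of $m$ actions. A bound on the average does not exclude a good ordering. Disser, Loho, Maat and Mosis [5] treat whole classes of pivot rules, with the indices supplied as part of the instance. We know of no earlier superpolynomial bound for SPI that holds for all orderings of one MDP. Our upper bounds adapt the ranking argument used for Random-Facet [6]–[9]. Our construction uses circuits inside an MDP, as Fearnley and Savani [10] did for another purpose, and a random ordering argument of Nešetřil and Rödl [11].

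Sections II and III give background and notation. Section IV contains the construction and Section V the switching rule. Section VI illustrates the mechanism, and Section VII contains the proofs. The two-action case is in Section IX.

## II. Background

An MDP has a set $S$ of $n$ non-terminal states, one sink of value $0$, actions $0,\dots,k-1$, transition probabilities $T(s,a,t)$ and rewards $R(s,a)$. We use total reward and assume that every policy reaches the sink with probability one. Discounted MDPs are a special case. For a policy $\pi$, the values satisfy
$$Q^\pi(s,a)=R(s,a)+\sum_{t\in S}T(s,a,t)V^\pi(t),\qquad V^\pi(s)=Q^\pi(s,\pi(s)).$$

### A. Policy Iteration

The *gain* of action $a$ at $s$ is $Q^\pi(s,a)-V^\pi(s)$. An action of positive gain is *improving*, and a state with such an action is *improvable*.

We use the policy improvement theorem [12]. Switching to an improving action strictly increases $\Sigma(\pi)=\sum_sV^\pi(s)$, and a policy with no improvable state maximizes every value.

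An MDP is *tie-free* if no action $a\ne\pi(s)$ has gain zero under any policy $\pi$. Such an MDP has a unique optimal policy, and this remains true when its action sets are restricted.

## III. Notation

It is convenient to allow negative coefficients. A *system* assigns to each state $s$ and each of its actions $a$ an affine *form*
$$q_{s,a}(U)=r(s,a)+\sum_t w(s,a,t)\,U(t).$$
We call $r$ the rewards and $w$ the weights. The system is *light* if it has at most $n$ states and all weights have absolute value at most $1/(8n)$.

In a light system, each policy $\pi$ determines a unique vector $U^\pi$ with $U^\pi(s)=q_{s,\pi(s)}(U^\pi)$. The gain of $a$ at $s$ is $q_{s,a}(U^\pi)-U^\pi(s)$. Lemma VII.1 converts a light system into an MDP with the same gains.

To *rescale* a system, choose numbers $\lambda(s)>0$, multiply $r(s,a)$ by $\lambda(s)$, and multiply $w(s,a,t)$ by $\lambda(s)/\lambda(t)$. This multiplies the value and the gains at $s$ by $\lambda(s)$, so no gain changes sign.

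An *ordering* is a list $s_1,s_2,\dots$ of the states. The words "before" and "after", applied to states, refer to this list. We write $x_+=\max(x,0)$.

## IV. MDP Construction

The construction has three stages. The *counter* is slow under every ordering that meets two mild conditions. The *overlay* places a constant number of counters on shared states, so that every ordering meets the conditions for one of them. The last stage makes SPI run all these counters in turn.

### A. Parameters

Let $3\le k\le n$, with $n$ sufficiently large. Let $p_0>68$ be a sufficiently large prime, which is an absolute constant, and put $C_0=68p_0\,(2p_0^2)!$. Set
$$\beta=k-1,\qquad \ell=\lceil\log_\beta n\rceil,\qquad g=2\ell+7,\qquad X=\frac{n}{1024\,C_0\,g}.$$
Let $\varphi=\min(k-2,\lfloor X/4\rfloor)$, and let $m$ be the largest even integer with $\varphi m^2\le X$. Finally, set
$$L=\frac{\varphi m}2,\quad W=64mL,\quad N=32W,\quad \nu=gN,\quad \zeta=\frac1{32n^3},\quad \varepsilon_v=\zeta^{(2\nu+1)v}.$$

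Then $C_0\nu\le n$. Also $m\ge\frac12\sqrt{X/\varphi}$, so $L\ge\frac14\sqrt{\varphi X}$. If $\varphi=k-2$, then $\varphi X=\Omega(nk/\log_kn)$. Otherwise $k>X/4\ge\sqrt n$, so $g=O(1)$ and $\varphi X=\Omega(n^2)$. In both cases
$$L=\Omega\Big(\sqrt{nk/\log_k n}\Big).\tag{1}$$
In particular, $L\ge\ln n$.

### B. The counter

The counter has $68$ *blocks* of $\nu$ states each. There are $65$ blocks of *starters*, and one block each of *probes*, *gates* and *relays*. Every state has an action $0$, called *off*, whose form is $0$.

**Nodes.** The integers $1,\dots,N$ are called *nodes*. Split them into *columns* of $2L$ consecutive nodes, and split each column into $\varphi$ *phases* of $m$ consecutive nodes.

A probe has nonzero actions $1,\dots,\varphi$. For each probe $s$, each $a\in\{1,\dots,\varphi\}$ and each column, we assign the pair $(s,a)$ to one node $v$ in the $a$-th phase of that column. We then call $s$ a *member* of $v$. By Lemma VII.3, this can be done so that:

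> **(A)** For every set $Z$ of $64m$ probes, at most $N/16$ nodes have fewer than $6$ members in $Z$.

**Starters and relays.** A starter has one nonzero action, with form $-1$. Each node owns $g$ gates, and each gate has its own relay. The relay of gate $t$ has one nonzero action, with form $U(t)$. Inside the forms below, the name of a gate stands for the value of its relay.

**Gates.** Five of the gates of node $v$ have a single nonzero action.

| Gate | Purpose | Form |
|---|---|---|
| $e_v$ | entry | $2x_0-4v+1-4N\sum_{u>v}e_u$ |
| $e'_v$ | entry parity | $e_v-2$ |
| $\alpha_v$ | arm | $1+2v-2\sum_{0\le u<v}(j_u+Nz_u)$ |
| $f_v$ | flip | $2\alpha_v+2\sum_{0\le u<v}b_u-3$ |
| $z_v$ | stop | $2\alpha_v-2j_v-1$ |

Here $x_v,j_v,b_v$ abbreviate linear expressions. For index $0$ they are
$$x_0=-\sum_{s\text{ starter}}U(s),\qquad j_0=\sum_{v}v\,(e_v-2e'_v),\qquad b_0=\sum_v e'_v,$$
and $z_0=0$. For $v\ge1$,
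$$x_v=\frac1{\varepsilon_v}\Big(-\sum_{s\text{ probe}}U(s)-\sum_{1\le u<v}\varepsilon_u(2j_u+b_u)\Big).$$

The remaining $2\ell+2$ gates of $v$ are *digit gates*, and they define $j_v$ and $b_v$. Start with the expression $\xi=x_v$, and let $\theta$ run through $2\beta^{\ell-1},\dots,2\beta,2,1$. For each $\theta$, create two gates, one for $\delta=\frac32$ and one for $\delta=\frac12$, with forms
$$\sum_{h=1}^{a}(2\xi-2h\theta+\delta),\qquad a=1,\dots,k-2.$$
Let $d_\theta$ be the first gate minus the second, and replace $\xi$ by $\xi-\theta d_\theta$. At the end, put $j_v=\frac12\sum_{\theta\ge2}\theta d_\theta$ and $b_v=d_1$.

**Probes.** Action $a\ge1$ of probe $s$ has the form
$$q_{s,a}=-\varepsilon_{N+1}+\sum_{v:\ (s,a)\text{ is assigned to }v}\varepsilon_v\,(2f_v-\alpha_v).\tag{2}$$

The initial policy of the counter has every starter on and every other state off. Each state has at most $k-1$ actions, and **no weight joins two states of the same block**. Lemma VII.4 gives a light rescaling of the counter, which we use in the next stage.

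### C. The overlay

Take $68p_0$ blocks of $\nu$ states, indexed by $\{1,\dots,68\}\times\mathbb Z_{p_0}$. A *line* is a set of blocks $\{(i,a+bi):1\le i\le68\}$, where $a,b\in\mathbb Z_{p_0}$. There are $p_0^2$ lines, and two lines share at most one block.

On each line, identify the $68$ blocks with the blocks of the counter. By Lemma VII.9, this can be done so that:

> **(B)** For any two linear orders $\prec_1,\prec_2$ on the blocks, some line has its probe block after its $65$ starter blocks in $\prec_1$, and before its gate and relay blocks in $\prec_2$.

Every state of the overlay has actions $0,\dots,k-2$. On each line we install the weights of the counter, and all other weights are zero. No weight is defined twice, and action $0$ has no nonzero weights.

For a line $\Lambda$, let $\pi_\Lambda$ be the counter's initial policy on $\Lambda$, with all other states off. Define two reward vectors.

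- The vector $r_\Lambda$ gives the counter's rewards to the counter's actions on $\Lambda$, gives $0$ to action $0$ outside $\Lambda$, and gives $-M$ to every other action. Here $M$ is sufficiently large.
- The vector $r^*_\Lambda$ gives $0$ to the actions of $\pi_\Lambda$ and $-1$ to all others.

Put $J=2p_0^2-1$. List these vectors as $r_0,\dots,r_J$, with each $r^*_\Lambda$ immediately after $r_\Lambda$.

### D. The family $\mathcal M(n,k)$

Take one copy of the overlay for each permutation $\omega$ of $\{1,\dots,J+1\}$. The *group* $G_h$ is the union of the copies with $\omega(J+1)=h$. Put $y_h=-\sum_{t\in G_h}U(t)$.

In copy $\omega$, keep the overlay's weights and replace the reward of $(s,a)$ by the affine expression
$$\eta^{3J}r_0(s,a)+\sum_{i=1}^J\eta^{3J-i}\,y_{\omega(i)}\,r_i(s,a),\tag{3}$$
where $\eta>0$ is sufficiently small. Give each state one more action, $k-1$, with form $-1$.

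This uses $C_0\nu\le n$ states. Complete the number to $n$ with states all of whose forms are $0$. For small $\eta$, the resulting *full system* is light.

Perturb its rewards generically, by so little that every nonzero gain keeps its sign, and apply Lemma VII.1. The resulting MDP is $\mathcal M(n,k)$. Its initial policy plays action $k-1$ everywhere.

## V. Simple Policy Iteration

Given an ordering, SPI selects the last improvable state and switches it to an improving action, until no state is improvable. We call any sequence of policies obtained in this way a *run*. The choice of improving action is unrestricted. It can follow the index rule of [2], maximize the gain, be random, or use full knowledge of the optimal policy.

For an MDP and an initial policy, consider the least number of iterations over all orderings and all runs. Let $\mathcal N^*(n,k)$ be the maximum of this number over tie-free $n$-state, $k$-action MDPs and their initial policies. We prove that there is an absolute constant $c_0>0$ such that, for large $n$ and $3\le k\le n$,
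$$c_0\sqrt{\frac{nk}{\log_k n}}\ \le\ \ln\mathcal N^*(n,k)\ \le\ 4\sqrt{nk}.\tag{4}$$

To handle perturbations, we also use *weak runs*. A weak run is a finite sequence of policies whose last member has no improvable state. Each step switches one state to a different action of gain **at least zero**, at a moment when no later state is improvable.

## VI. Illustration

The constants make simulation impractical, so we describe one round of the counter by hand. This section is not used in the proofs.

Suppose node $v$ is armed, meaning $\alpha_v=1$. Its gates count the probes playing actions assigned to $v$. A count of $2j+b$, with $j\ge1$ and $b\in\{0,1\}$, arms node $v+j$. By (2), the actions assigned to $v+j$ are then better than off if $b=1$ and worse than off if $b=0$.

Suppose all members of $v$ play its actions, although off is better. SPI turns them off from last to first. The following events occur in this order, where the last two columns describe the situation once the gates have settled.

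| Event | Count at $v$ | Next armed node | Its members prefer |
|---|---|---|---|
| States after the 5th member settle | 5 | $v+2$ | its actions |
| The 5th member turns off | 4 | $v+2$ | off |
| States after the 3rd member settle | 3 | $v+1$ | its actions |
| The 3rd member turns off | 2 | $v+1$ | off |

The original situation thus recurs twice, once at $v+2$ and once at $v+1$. This produces the doubling. An ordering can disable a node by placing one of its gates early or its members late, but other counts jump over that node.

## VII. Proof

We first treat general systems, then the counter, and then the remaining two stages. The upper bound comes last.

**Lemma VII.1.** *For every light system with $n$ states and $k$ actions, there is an $n$-state, $k$-action MDP with the same gains under every policy.*

*Proof.* For a pair $(s,a)$, let $\bar w=\sum_tw(s,a,t)$, so $|\bar w|\le\frac18$. Put $R=r$ and
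$$T(s,a,t)=w(s,a,t)+\frac{1-\bar w}{2n}.$$
These numbers are positive and sum to $(1+\bar w)/2\le\frac9{16}$. Send the remaining probability to the sink.

Let $\bar U$ be the mean of $U^\pi$, and put $V(t)=U^\pi(t)+\bar U$. Then
$$R(s,a)+\sum_tT(s,a,t)V(t)=q_{s,a}(U^\pi)+\bar U.$$
Hence $V=V^\pi$, and the gains agree. ∎

**Lemma VII.2.** *Let $\pi$ be the policy at some moment of a weak run of a light system, and let $p\ge0$. Let $\pi'$ be the policy just before the next switch among $s_1,\dots,s_p$, or the last policy if there is no such switch. Then $U^{\pi'}$ is the unique solution of*
$$U(s_i)=q_{s_i,\pi(s_i)}(U)\quad(i\le p),\qquad U(s_i)=\max_aq_{s_i,a}(U)\quad(i>p).\tag{5}$$

*Proof.* The policy $\pi'$ agrees with $\pi$ on $s_1,\dots,s_p$, and no later state is improvable under it. This gives (5). The right-hand sides define a contraction in the maximum norm, so the solution is unique. ∎

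**Lemma VII.3.** *There is an assignment with property (A).*

*Proof.* Make all choices uniformly and independently. Fix a set $Z$ of $64m$ probes and a set of $B=N/16$ nodes. The number of memberships between them is a sum of independent indicators, one for each phase and each probe in $Z$. Its mean is $64B$. By the Chernoff bound, it is below $32B$ with probability at most $e^{-8B}$.

There are at most $\nu^{64m}(16e)^B\le\exp(64m\ln n+4B)$ choices of the two sets. Since $4B=512mL>64m\ln n$, some assignment gives at least $32B$ memberships for every choice. This implies (A). ∎

**Lemma VII.4.** *The counter has a light rescaling.*

*Proof.* List the gates as follows. Start with $e_N,\dots,e_1$ and all the $e'_v$. Then, for $v=1,\dots,N$, list $\alpha_v$, $f_v$, the digit gates of $v$ in order of creation, and $z_v$. Insert each relay just after its gate, obtaining a list $t_1,\dots,t_{2\nu}$. The forms of $t_i$ involve only starters, probes and earlier entries of this list.

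Give level $0$ to starters, probes and the gates $e_v,e'_v$. Give level $v-1$ to $\alpha_v$ and $f_v$, and level $v$ to $z_v$ and the digit gates of $v$. A relay has the level of its gate. Levels do not decrease along the list.

Since $N,\beta\le n$ and $\theta\le2n$, the weight of a state $t$ in a form of $t_i$ has absolute value at most
$$4n^2\,\varepsilon_{\mathrm{level}(t)}/\varepsilon_{\mathrm{level}(t_i)}.$$
Take $\lambda=1$ on starters and probes, and $\lambda(t_i)=\zeta^i\varepsilon_{\mathrm{level}(t_i)}$. These weights become at most $4n^2\zeta=1/(8n)$ in absolute value. The weights in (2) become at most $2\varepsilon_v/(\zeta^{2\nu}\varepsilon_{v-1})=2\zeta$. ∎

Rescaling preserves weak runs and gives a bijection between the solutions of (5). We may therefore apply Lemma VII.2 to the counter in its original scale.

**Lemma VII.5.** *Suppose every digit gate of $v$ equals the largest of its forms, including the form $0$, and each relay of these gates equals its gate.*

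1. *If $x_v\le\frac18$, all nonzero actions of these gates have negative forms, and $j_v=b_v=0$.*
2. *If $|x_v-c|\le\frac18$ for an integer $0\le c\le n$, then $j_v=\lfloor c/2\rfloor$ and $b_v=c\bmod2$.*

*Proof.* The terms $2\xi-2h\theta+\delta$ decrease with $h$, so a digit gate equals $\sum_{h=1}^{\beta-1}(2\xi-2h\theta+\delta)_+$. If $\xi\le\frac18$, every term is negative and $\xi$ is unchanged. This proves the first part.

Suppose $\xi$ is within $\frac18$ of an integer $c'\in[0,\beta\theta)$. The two terms with index $h$ are both positive if $c'\ge h\theta$ and both negative otherwise, and they differ by $1$. Hence $d_\theta=\lfloor c'/\theta\rfloor$, and the new $\xi$ is within $\frac18$ of $c'\bmod\theta$. Since $c<2\beta^\ell$, the second part follows by induction over $\theta$. ∎

Call an ordering of the counter *favourable* if both of the following hold.

- **(F1)** At least $2N+1$ starters come before the $W$-th probe.
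- **(F2)** Fewer than $2W$ gates and fewer than $2W$ relays come before the $2W$-th probe.

Fix a favourable ordering. A node is *broken* if one of its gates or their relays comes before the $2W$-th probe. At most $4W=N/8$ nodes are broken.

Split the probes numbered $W+1,\dots,2W$ into consecutive *slots* $Z_0,\dots,Z_{L-1}$ of size $64m$. For $0\le t<L$, call $(v,t)$ *good* if $v$ is not broken and, for every $t'$ with $t<t'\le L$, node $v$ has at least $3(t'-t)$ members in $Z_t\cup\dots\cup Z_{t'-1}$.

**Lemma VII.6.** *There is a node $o$ in the first half of a column such that $(o+t,t)$ is good for at least $L/2$ values of $t$.*

*Proof.* Call a slot *poor* for $v$ if it contains fewer than $6$ members of $v$. If $(v,t)$ fails the membership condition, then more than half of the slots in some interval starting at $t$ are poor for $v$.

For fixed $v$, take such an interval at the first failing $t$, then at the first failing $t$ beyond that interval, and so on. These intervals are disjoint and cover every failing $t$. So the number of failures is at most twice the number of poor slots.

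By (A), at most $2NL/16$ pairs fail the membership condition. At most $NL/8$ pairs involve a broken node. Thus at most $NL/4$ pairs are not good. The $N/2$ choices of $o$ give disjoint sets $\{(o+t,t):0\le t<L\}$, so one of them contains at most $L/2$ pairs that are not good. ∎

Fix such an $o$. Call $v=o+t$ a *good node* if $(v,t)$ is good, and write $Z(v)=Z_t$. All good nodes lie in the column of $o$.

A probe *uses* a node $v$ of this column if its current action is assigned to $v$. We add a node $0$, whose members are the starters. A starter uses node $0$ when it is on.

A policy is *$(v,p)$-ready* if there is a chain $0=v_0<v_1<\dots<v_i=v$, with $v_1,\dots,v_i$ good, such that the following hold.

- **(R1)** For $h<i$, node $v_h$ has exactly $2(v_{h+1}-v_h)$ users, all among $s_1,\dots,s_p$.
- **(R2)** Every starter or probe after $s_p$ uses $v$ if it is a member of $v$, and is off otherwise.
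- **(R3)** All gates of broken nodes are off.
- **(R4)** If $v=0$, then $p=0$. Otherwise $s_p$ comes before all of $Z(v)$.

Its *potential* is the number of good nodes greater than $v$, minus the number of states among $s_1,\dots,s_p$ that use a node $\ge v$. The initial policy is $(0,0)$-ready, with potential at least $L/2$.

**Lemma VII.7.** *Suppose a weak run is at a $(v,p)$-ready policy $\pi$, and $c$ of the states $s_1,\dots,s_p$ use $v$. Let $v'>v+c$ be a good node.*

1. *There is a least $p'$ such that $2(v'-v)+1$ of the states $s_1,\dots,s_{p'}$ use $v$, and $p'>p$.*
2. *There is a next switch among $s_1,\dots,s_{p'}$. It occurs at $s_{p'}$ and produces a $(v',p')$-ready policy.*

*Proof.* If $v=0$, then $p'$ exists by (F1). Otherwise, the slots from $Z(v)$ up to but excluding $Z(v')$ contain at least $3(v'-v)\ge2(v'-v)+1$ members of $v$, and all of them use $v$ by (R2) and (R4). In both cases $s_{p'}$ comes before $Z(v')$. Also $p'>p$, since $2(v'-v)+1>c$.

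Call $s_1,\dots,s_{p'}$ *frozen*. Every frozen gate or relay belongs to a broken node. Extend the chain by $v_{i+1}=v'$. Let $c_h$ be the number of frozen users of $v_h$, so that
$$c_h=2(v_{h+1}-v_h)\quad(h<i),\qquad c_i=2(v'-v)+1.$$
We now exhibit the solution of (5) for $\pi$ and $p'$.

*A candidate solution.* Give each nonzero probe action the tentative value
$$-\varepsilon_{N+1}+\begin{cases}-\varepsilon_{v_h}&\text{if it is assigned to }v_h,\ 1\le h\le i,\\ \ \ \,\varepsilon_{v'}&\text{if it is assigned to }v',\\ \ \ \,0&\text{otherwise.}\end{cases}\tag{6}$$
The cases are exclusive because $v_1,\dots,v_{i+1}$ lie in one column.

Give each frozen starter or probe the value of its action under $\pi$. Give every other starter or probe the value of its best action. Then evaluate the gates and relays along the list in Lemma VII.4, giving each the largest of its forms.

We claim that $\alpha_u$ is the indicator of $\{v_1,\dots,v_{i+1}\}$, that $f_u$ is the indicator of $\{v'\}$, and that all nonzero gate actions of nodes outside the chain have negative forms.

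*Entry gates.* We have $x_0=c_0=2v_1+b$ with $b\in\{0,1\}$. For $u>v_1$, the form of $e_u$ is at most $-1$. Next, $e_{v_1}=2b+1$. For $u<v_1$, the form of $e_u$ is at most $4(v_1-u)+3-4N<0$. Thus $e'_{v_1}=b$, and every other $e'_u$ has form $-2$. Consequently $j_0=v_1$ and $b_0=b$.

*The other gates.* By (6),
$$-\sum_{s\text{ probe}}U(s)=\sum_{h=1}^ic_h\varepsilon_{v_h}+E,\qquad-\nu\varepsilon_{v'}\le E\le\nu\varepsilon_{N+1}.$$
We show by induction on $u\ge1$ that:

- $(j_u,b_u)=(\lfloor c_h/2\rfloor,\ c_h\bmod2)$ if $u=v_h$ with $h\le i$, and $(j_u,b_u)=(0,0)$ otherwise;
- $z_u$ is the indicator of $\{v'\}$.

Assume this below $u$. The subtraction in $x_u$ then removes exactly the terms with $v_h<u$. If $u<v'$, it follows that $x_u$ is within $2\nu\varepsilon_{u+1}/\varepsilon_u\le\frac18$ of $c_h$ when $u=v_h$, and of $0$ otherwise. If $u\ge v'$, then $x_u=E/\varepsilon_u\le\frac18$. Lemma VII.5 gives $j_u$ and $b_u$, and also the negativity of the digit forms outside the chain.

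For $u\le v'$, the sum $\sum_{0\le u'<u}(j_{u'}+Nz_{u'})$ equals the smallest chain element that is at least $u$. For $u>v'$ it equals $v'+N>u$. So the form of $\alpha_u$ is $1$ on the chain and at most $-1$ elsewhere.

The sum $\sum_{0\le u'<u}b_{u'}$ is $0$ for $u\le v$ and $1$ for $u>v$. Moreover, $j_u\ge1$ at every chain node except $v'$. So the forms of $f_u$ and $z_u$ are $1$ at $v'$ and at most $-1$ elsewhere. This completes the induction and proves the claim.

*Consistency.* By the claim, (2) agrees with (6). Broken nodes lie outside the chain, so their gates and relays have value $0$. This agrees with (R3) for a frozen gate, and with either action for a frozen relay. Hence the candidate solves (5).

*The switch.* By Lemma VII.2, the run reaches a policy with these values before any frozen state switches. In that policy, each unfrozen state plays an action of largest form. Therefore the unfrozen members of $v'$ use $v'$, and all other unfrozen starters and probes are off. All gates of broken nodes are off as well.

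The state $s_{p'}$ has negative value, so it is improvable. The run cannot end here, and no earlier state can switch. Thus the next switch of a frozen state exists and occurs at $s_{p'}$.

If $s_{p'}$ is a starter, it turns off. If it is a probe, it leaves its only action assigned to $v$. By (6), its actions assigned to $v_1,\dots,v_{i-1}$ have negative gain, so it does not move to one of those. Node $v$ is left with $2(v'-v)$ users, and the earlier counts are unchanged. Conditions (R1)–(R4) now hold for $(v',p')$. ∎

**Theorem VII.8 (Doubling).** *Under a favourable ordering, every weak run of the counter from its initial policy has at least $2^{\lfloor L/6\rfloor}-1$ steps.*

*Proof.* Consider a moment at which the policy is $(v,p)$-ready. Its *stretch* is the part of the run from that moment until just before the next switch among $s_1,\dots,s_p$, or until the end. We show by induction on $d$ that potential at least $3d$ gives a stretch with at least $2^d$ terms. The case $d=0$ is trivial.

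Let $d\ge1$, and let $c$ be as in Lemma VII.7. There are at least $c+3$ good nodes beyond $v$. Let $v'$ and $v''$ be the $(c+1)$-th and $(c+2)$-th of them. Lemma VII.7 gives indices $p<p'<p''$ and two later policies that are $(v',p')$-ready and $(v'',p'')$-ready.

In either case, the first term of the potential falls by at most $c+2$. In the subtracted term, the $c$ users of $v$ no longer count. By (R2), the only state that can be added to that term is the one just switched. So the potential falls by at most $3$, and both new stretches have at least $2^{d-1}$ terms.

The $(v'',p'')$-stretch begins before any of $s_1,\dots,s_{p'}$ has switched, and it ends before the next switch of $s_{p'}$. The $(v',p')$-stretch begins after that switch. Hence the two are disjoint. Both lie in the original stretch, which completes the induction.

Apply this to the initial policy, whose stretch is the whole run. ∎

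**Lemma VII.9.** *For a sufficiently large constant prime $p_0$, property (B) can be achieved. Then, for every ordering of the overlay, there is a line $\Lambda$ such that every weak run from $\pi_\Lambda$ with rewards $r_\Lambda$ has at least $2^{\lfloor L/6\rfloor}-1$ steps.*

*Proof.* Fix $\prec_1$ and $\prec_2$. Every line has at least one identification as in (B). Make its first $65$ blocks in $\prec_1$ the starters, and make the $\prec_2$-first of the remaining three the probes.

Choose the identifications uniformly and independently. Property (B) fails with probability at most
$$\big((68p_0)!\big)^2\,(1-1/68!)^{p_0^2},$$
which is below $1$ for large $p_0$.

Given an ordering of the states, let $\prec_1$ order the blocks by the positions of their $W$-th states, and let $\prec_2$ order them by their $2W$-th states. Take the line $\Lambda$ given by (B). Since $65W\ge2N+1$, the induced ordering of its counter is favourable.

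Consider a policy that avoids the actions of reward $-M$. All states outside $\Lambda$ have value $0$. A weight installed by another line never joins two states of $\Lambda$. So on $\Lambda$, the values and the gains of the counter's actions are those of the counter. These values do not depend on $M$. For large $M$, every action of reward $-M$ therefore has negative gain.

Hence a weak run from $\pi_\Lambda$ is a weak run of the counter, and Theorem VII.8 applies. ∎

**Lemma VII.10.** *For small $\eta$, every weak run of the full system from its initial policy, under any ordering, has at least $2^{\lfloor L/6\rfloor}-1$ steps.*

*Proof.* In this proof, $O(\cdot)$ refers to $\eta\to0$ with everything else fixed. The estimates are uniform over policies. Call a state of a group *fresh* if it plays action $k-1$.

For small $\eta$, lightness gives $\|U^\pi\|_\infty\le1$. Every form of an action other than $k-1$ then has absolute value at most $\frac18+O(\eta)$. So fresh states are always improvable, and no state becomes fresh again.

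Suppose $G_h$ has $d$ fresh states, and let $\sigma$ be the sum of $|U^\pi|$ over its other states. Then $\sigma\le(\sigma+d)/8+O(\eta^{2J})$, so $\sigma\le d/7+O(\eta^{2J})$. It follows that
$$\tfrac12\le y_h\le n\quad\text{if }d\ge1,\qquad\quad y_h=O(\eta^{2J})\quad\text{if }d=0.\tag{7}$$

Let $\omega$ list the groups in order of first appearance, and let $u_i$ be the first state of $G_{\omega(i)}$. The state $u_i$ cannot switch while a later state is fresh. So the groups lose their last fresh states in the order $\omega(J+1),\omega(J),\dots,\omega(1)$, at the first switches of $u_{J+1},u_J,\dots,u_1$.

For $0\le i\le J$, let *period $i$* be the nonempty part of the run in which exactly $G_{\omega(1)},\dots,G_{\omega(i)}$ contain fresh states. We follow copy $\omega$, which lies in $G_{\omega(J+1)}$. It has no fresh state during these periods, and the steps between periods do not change it. All its states come after $u_J$, so none of them is improvable at the end of a period.

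By (7), during period $i$ the reward vector (3) equals $\tau\,(r_i+O(\eta))$. Here $\tau=\eta^{3J-i}y_{\omega(i)}>0$ for $i\ge1$, and $\tau=\eta^{3J}$ for $i=0$. Indeed, the terms of smaller index are $O(\eta^{3J-i+1})$, and those of larger index are $O(\eta^{4J})$.

The gains in copy $\omega$ are the gains of the overlay with this reward vector. For a fixed policy, those gains are linear in the rewards. So, for small $\eta$, every gain that is nonzero under $r_i$ has the same sign in the full system. The switches of copy $\omega$ during period $i$ therefore form a weak run of the overlay with rewards $r_i$.

Let $\Lambda$ be the line given by Lemma VII.9 for the induced ordering of this copy. With rewards $r^*_\Lambda$, the solution of (5) for $p=0$ is $U=0$, and only $\pi_\Lambda$ attains it. So the period of $r_\Lambda^*$ ends with the copy at $\pi_\Lambda$. The next period is that of $r_\Lambda$, and Lemma VII.9 bounds its length from below. ∎

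**Theorem VII.11 (Lower bound).** *For large $n$ and $3\le k\le n$, the MDP $\mathcal M(n,k)$ is tie-free. From its initial policy, every run of SPI under every ordering takes $\exp\big(\Omega(\sqrt{nk/\log_kn})\big)$ iterations.*

*Proof.* The gain of $a\ne\pi(s)$ is a linear function of the rewards, with coefficient $1$ on $r(s,a)$. So a generic perturbation makes all these gains nonzero.

The perturbation preserves the sign of every gain that was already nonzero. By Lemma VII.1, every run on $\mathcal M(n,k)$ is therefore a weak run of the unperturbed full system. Apply Lemma VII.10 and (1). ∎

The theorem also holds for every fixed discount factor $\gamma\in[\frac9{16},1)$. To see this, divide the transition probabilities between non-terminal states by $\gamma$.

For the upper bound, define the *informed rule* as follows. It switches the selected state $s$ to the action that is optimal at $s$ when all earlier states are held fixed. The proof shows that this action is improving.

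**Theorem VII.12 (Upper bound).** *On a tie-free MDP, from any initial policy and with a uniformly random ordering, SPI visits at most $\exp\big(4\sqrt{h(k-1)n}\big)$ policies in expectation. Here $h=1$ for the informed rule. For the highest-index rule of [2], with the actions at each state indexed uniformly and independently, $h=1+\ln k$.*

*Proof.* For $F\subseteq S$, the *subproblem* $(F,\pi)$ consists of the policies that agree with $\pi$ outside $F$. Let $s$ be the first state of $F$. The run on $F$ consists of a run on $F\setminus\{s\}$, followed by another such run after each switch of $s$.

*Switches of $s$.* This step follows the analysis of random action selection in [13]. Let $\pi_a$ be the optimal policy of the subproblem subject to playing $a$ at $s$. Every run on $F\setminus\{s\}$ ends at some $\pi_b$.

If $a$ is improving at $s$ under $\pi_b$, then $\Sigma(\pi_a)>\Sigma(\pi_b)$. If $a\ne b$ is not improving, then $\pi_b$ is the unique optimum with $s$ restricted to $\{a,b\}$, so $\Sigma(\pi_a)<\Sigma(\pi_b)$.

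Hence the informed rule is valid and switches $s$ at most once. Under the index rule, $s$ visits the successive records in a random permutation of at most $k-1$ actions, of which there are at most $1+\ln k$ in expectation. In both cases, the starting policies of the runs on $F\setminus\{s\}$ do not depend on the ordering or the action indices within $F\setminus\{s\}$.

*Progress.* Call $(t,a)$, with $t\in F$, *alive* if some policy $\pi'$ of the subproblem has $\pi'(t)=a$ and $\Sigma(\pi')\ge\Sigma(\pi)$. Put $d=|F|$ and $\kappa=k-1$. Let $\mu$ be the number of alive pairs minus $d$, so that $0\le\mu\le\kappa d$.

Rank the states $t\in F$ in nondecreasing order of the optimal value of $\Sigma$ in $(F\setminus\{t\},\pi)$. The rank $i$ of $s$ is uniform in $\{1,\dots,d\}$.

The first run on $F\setminus\{s\}$ has parameter $\mu'\le\mu$. Every later one has $\mu'\le\mu-i$. Indeed, it starts above the optima belonging to the $i-1$ lower-ranked states $t$, so their pairs $(t,\pi(t))$ are no longer alive. In addition, the removed state $s$ had at least two alive pairs.

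*Induction.* Put $\lambda_d=\sqrt{h/(\kappa d)}$ and $\lambda_0=0$. We show that the expected number of policies visited is at most $\exp(\lambda_d\mu+3\sqrt{h\kappa d})$. This holds for $d=0$.

Let $\Delta=\sqrt{h\kappa}\,(\sqrt d-\sqrt{d-1})$. Since $\mu'\le\kappa(d-1)$, we have $\lambda_{d-1}\mu'\le\lambda_d\mu'+\Delta$. The expectation is therefore at most
$$\exp\Big(\lambda_d\mu+\Delta+3\sqrt{h\kappa(d-1)}\Big)\Big(1+\frac hd\sum_{i\ge1}e^{-\lambda_di}\Big).$$
The last factor is at most $1+h/(d\lambda_d)=1+\sqrt{h\kappa/d}\le e^{2\Delta}$. This completes the induction. For $d=n$ we have $\lambda_n\mu\le\sqrt{h\kappa n}$, which gives the theorem. ∎

**Theorem VII.13.** *Inequality (4) holds. In particular, for every fixed $\delta>0$ and $n^\delta\le k\le n$,*
$$\mathcal N^*(n,k)=\exp\big(\Theta(\sqrt{nk})\big).$$

*Proof.* Theorem VII.11 gives the lower bound. For the upper bound, apply Theorem VII.12 with $h=1$ and take an ordering that is no worse than the average. If $k\ge n^\delta$, then $\log_kn\le1/\delta$. ∎

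## VIII. Conclusion

With three or more actions, the slowness of SPI cannot be attributed to the numbering of the states or to the choice of improving actions. No method of choosing either makes SPI polynomial, even with unlimited computation and a constant discount factor.

The exponent is determined up to a constant when $k\ge n^\delta$. For smaller $k$, a factor $\sqrt{\log_kn}$ remains, which comes from the digit gates. The constant in our lower bound is extremely small, and our MDPs have dense stochastic transitions. We do not know whether deterministic MDPs can be slow under every ordering.

## IX. Additional Result

The third action is necessary. The following short argument uses the same ranking of states as Theorem VII.12.

**Theorem IX.1.** $\mathcal N^*(n,2)=n$.

*Proof.* If the initial policy differs from the optimal policy at every state, at least $n$ switches are needed.

For the converse, we show by induction that every subproblem $(F,\pi)$ has an ordering giving at most $|F|$ switches. The case $F=\emptyset$ is trivial. Let $\pi^*$ be the optimal policy of the subproblem.

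If $\pi(s)=\pi^*(s)$ for some $s\in F$, put $s$ first and order the rest by induction. The run reaches $\pi^*$ within $|F|-1$ switches.

Otherwise, put first a state $s$ that maximizes the optimal value of $\Sigma$ in $(F\setminus\{s\},\pi)$, and order the rest by induction. After at most $|F|-1$ switches the run reaches that optimum, and then $s$ switches. The new policy has larger $\Sigma$ than every policy of the subproblem that agrees with $\pi$ somewhere in $F$. So it differs from $\pi$ throughout $F$. With two actions, it must equal $\pi^*$. ∎
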